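\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newcommand{\mL}{\mathcal L}
\newcommand{\mM}{\mathcal M}
\newcommand{\mX}{\mathcal X}
\newcommand{\mG}{\mathcal G}
\newcommand{\mH}{\mathcal H}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\sa}{\mathsf a}
\newcommand{\sbb}{\mathsf b}
\newcommand{\sh}{\mathsf h}
\newcommand{\sz}{\mathsf z}

\begin{document}
\title{The Compounding Cost of Directed Links and Malicious Agents in Distributed Optimization with Trust}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
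We study how much one-way links and malicious agents, taken together, slow down smooth and strongly convex distributed optimization. The $n$ agents exchange $B$-bit messages and receive trust observations about their in-neighbors. On a fixed graph the cost is paid once. When a message can hold one quantized vector, we give an algorithm that converges at the accelerated attack-free rate after learning trust and after a further $O(n\log n/B)$ rounds. If linearly many agents may be malicious, a delay of $\Omega(n/B)$ is unavoidable. On time-varying graphs, where agents know their out-degrees but not who receives their messages, the cost is paid for every bit of accuracy. We exhibit networks of diameter four in which one bit takes $O(1)$ rounds of $O(\log n)$-bit messages if all agents are legitimate. In the same networks, for large $n$ and any $B\le n/400$, one publicly known malicious agent that only listens forces every algorithm to spend $\Omega(n/(B\log n))$ rounds per bit. This holds for scalar problems with condition number $3$, perfect trust observations, and unrestricted local computation and memory. For fixed dimension and condition number it is tight up to a factor $O(\log n)$.
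\end{abstract}

\section{Introduction}
This work concerns agents that minimize the average of their strongly convex cost functions over a directed network in which some agents are malicious. In cyber-physical systems, a receiver can often extract a noisy indication of a sender's legitimacy from the physical signal \cite{gil}. Such trust observations make exact optimization possible with any number of malicious agents \cite{yemini}. Day{\i} et al.\ \cite{rp3} obtained a geometric rate on fixed directed graphs with their Resilient Projected Push-Pull (RP3) algorithm. They also drew attention to the way in which directed links and malicious agents compound each other.

The two interact because trust information arrives at the wrong end of a directed link. The receiver learns whether to believe the sender. Exact averaging by Push-Pull, however, needs the sender to know which of its receivers will pass its contribution on. RP3 supplies this knowledge by attaching $n$ trust opinions to every message. Its guaranteed learning delay is exponential in the diameter. It is also restricted to fixed graphs, although the attack-free method behind it handles time-varying ones \cite{ppp}. We ask which of these costs belong to the problem itself.

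Let $D$ be the diameter of the legitimate network, $\kappa$ the condition number, $d$ the dimension, and $B$ the number of bits in a message. Our contributions are the following.
\begin{enumerate}
\item \emph{On time-varying graphs, one silent agent degrades the geometric rate.} Suppose agents know their out-degrees but not the identities of their receivers. For large $n$, $D\ge4$ and $B\le n/400$, a single malicious listener forces every algorithm to spend $\Omega(nD/(B\log n))$ rounds per bit of accuracy in the worst case (Theorem~\ref{thm:main}). This is our main result. For $D=4$ and $B$ of order $\log n$, it is a slowdown by a factor $\Omega(n/\log^2 n)$ relative to the same graph sequences without an attack (Proposition~\ref{prop:control}). For fixed $d$ and $\kappa$, and known $D$ and trust gap, $O(nD/B)$ rounds per bit suffice (Theorem~\ref{thm:tvupper}).
\item \emph{On fixed graphs, the cost is a one-time delay.} For a compact constraint set of radius $R$ and $B\ge Cd\log(2nd\kappa)$, we give an algorithm that reaches accuracy $\epsilon$ with probability $1-\delta$ in
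\begin{equation}\label{eq:three}
O\Big(\frac{\log(n/\delta)}{\gamma^2}+\frac{n\log n}{B}+D\sqrt\kappa\,\log\frac{2R}{\epsilon}\Big)
\end{equation}
rounds, where $\gamma$ is the gap in the trust observations (Theorem~\ref{thm:fixed}). If the graph is known and at most $F$ agents are malicious, the middle term becomes $F\log n/B$. For large $F$ and $\epsilon<R/(40n)$, we show that $\Omega(F/B)$ rounds are necessary, even with perfect trust observations (Theorem~\ref{thm:fixedlower}).
\end{enumerate}
The lower bounds restrict algorithms only through the message size. They do not apply to messages of infinite precision.

\section{Related Works}
Trust observations have been used for consensus \cite{tro}, for optimization over undirected graphs \cite{yemini}, and against intermittent attacks \cite{dynamic}. The protocol of \cite{l4dc} propagates trust opinions through directed graphs, and RP3 combines it with gradient tracking. These works give achievability results. The rate guarantee of RP3 depends on the smallest entries of Perron vectors, which can be exponentially small. No such quantity appears in \eqref{eq:three}. Our algorithm also drops the assumption that every malicious agent is observed by a legitimate one. It uses a spanning tree and restarts, so it is less simple than RP3.

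Without attacks, knowledge of out-degrees suffices for optimization over time-varying directed graphs \cite{no,diging,ppp}. Methods that avoid this knowledge exchange $n$-dimensional auxiliary vectors, both on fixed graphs \cite{xi} and on time-varying graphs \cite{pulm}. The latter work notes that discarding Byzantine messages makes out-degrees unknown. Hendrickx and Tsitsiklis \cite{ht} prove impossibility results for anonymous agents with broadcast communication. Our agents have identifiers and randomness, so the problem is solvable and only its speed is in question. The lower bounds of \cite{scaman,kovalev} concern first-order methods whose iterates stay in a linear span, and they do not limit message size. Bit complexity in convex optimization goes back to Tsitsiklis and Luo \cite{tl}; see \cite{tyurin} for recent work on bandwidth limits.

The closest lower bound is due to Kuhn and Oshman \cite{ko}. They show that counting the nodes of an unknown directed network of diameter two takes $\Omega(n/B)$ rounds. We borrow their idea that duplicates are hard to remove across a narrow cut. Chen et al.\ \cite{chen} show that crash failures greatly increase the communication needed for a sum. Both results bound the cost of one aggregation. Such a bound does not limit a convergence rate, since the cost may be paid only once, as \eqref{eq:three} shows. Our main task is to prove that it recurs indefinitely, even though agents know their entire cost functions and can send information about them ahead of time. We use the spectral method of communication complexity \cite{kn}, a construction in the spirit of pointer chasing \cite{nw}, and an entropy-deficiency potential of the kind used in lifting theorems \cite{gpw}.

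\section{Problem Formulation}
\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm and $\Pi_\mX$ for the projection onto $\mX$. The letters $c$ and $C$ denote positive absolute constants.

For a random variable $Z$ on a finite set $\Omega$, its \emph{deficiency} is $\Delta(Z)=\ln|\Omega|-\mathrm H(Z)\ge0$, where $\mathrm H$ is entropy in nats. This is the relative entropy of $Z$ from the uniform distribution. We write $\Delta(Z\mid M)$ for the deficiency of the conditional law of $Z$ at the realized value of $M$, so it is a function of $M$. For pairs on product sets,
\begin{equation}\label{eq:def}
\Delta(Z_1,Z_2)=\Delta(Z_1)+\E\,\Delta(Z_2\mid Z_1)\ \ge\ \Delta(Z_1)+\Delta(Z_2),
\end{equation}
with equality if $Z_1$ and $Z_2$ are independent.

\subsection{Problem Setup}
The agents have identifiers $1,\dots,n$, know $n$, and share a round counter. They are divided into a legitimate set $\mL$, of size $n_\mL\ge2$, and a malicious set $\mM$ whose members behave arbitrarily. Round $k$ uses a directed graph $\mG[k]$, and the graph sequence is chosen in advance. Each link carries a string of $B$ bits per round, and the receiver learns the sender's identifier. After round $k$, each legitimate agent $i$ holds an estimate $x_i[k]$ of
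\[
x^*=\arg\min_{x\in\mX}f(x),\qquad f(x)=\frac1{n_\mL}\sum_{i\in\mL}f_i(x).
\]

\begin{assumption}[Costs]\label{as:cost}
Each $f_i:\R^d\to\R$ is $\mu$-strongly convex with an $L$-Lipschitz gradient, and $\kappa=L/\mu$. The set $\mX$ is closed and convex, contains $0$, and lies in the ball of radius $R$ around $0$. Moreover, $\|\nabla f_i(0)\|\le LR$. The agents know $\mX$, $\mu$, $L$ and $R$.
\end{assumption}

\begin{assumption}[Connectivity]\label{as:conn}
In every window of $D$ consecutive rounds, information can travel from any legitimate agent to any other through legitimate agents, using at most one link per round.
\end{assumption}
For a fixed graph, this says that the legitimate subgraph has diameter at most $D$.

Our general algorithms send the same string on all out-links and need no knowledge of those links. In our lower bounds, an agent knows its out-degree and may send a different string on each out-link. It also knows its entire cost function, has unlimited memory and computation, and shares randomness with all other agents.

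\subsection{Trust Observations}
Whenever the link $(j,i)$ is present, a legitimate agent $i$ observes a value $\alpha_{ij}\in[0,1]$. Let $\beta_{ij}[t]$ be the sum of $\alpha_{ij}-1/2$ over the first $t$ such observations.

\begin{assumption}[Trust]\label{as:trust}
The observations are independent. For some $\gamma>0$, their means are at least $1/2+\gamma$ if $j\in\mL$, and at most $1/2-\gamma$ if $j\in\mM$.
\end{assumption}
Trust is \emph{perfect} if $\alpha_{ij}=1$ for $j\in\mL$ and $\alpha_{ij}=0$ for $j\in\mM$.

\subsection{Problem Definition}
For a class of instances, let $T(\epsilon)$ be the least $k\ge1$ for which some algorithm achieves $\max_{i\in\mL}\|x_i[k]-x^*\|\le\epsilon$ with probability at least $1/2$ on every instance in the class.

\begin{problem}\label{p1}
On fixed graphs, determine how much directed links and malicious agents add to $T(\epsilon)$ beyond the time needed to learn trust.
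\end{problem}
\begin{problem}\label{p2}
On time-varying graphs, determine the number of rounds per bit of accuracy, $T(\epsilon)/\log_2(1/\epsilon)$, as $\epsilon\to0$.
\end{problem}

\section{Trusted Tree Summation (TTS) Algorithm}
\subsection{Background}
We first reduce optimization to exact sums of small integers. The reduction combines differential quantization, as in \cite{tl}, with the following special case of a known result.

\begin{proposition}[\cite{slb}, Proposition 2]\label{prop:slb}
Let $f$ be convex with an $L$-Lipschitz gradient, and let $x^*$ minimize it over the closed convex set $\mX$. Let $y_0=x_0$ and
\begin{equation}\label{eq:agd}
x_t=\Pi_\mX\Big[y_{t-1}-\frac{\nabla f(y_{t-1})+e_t}{L}\Big],\qquad y_t=x_t+\frac{t-1}{t+2}(x_t-x_{t-1}).
\end{equation}
Then $f(x_t)-f(x^*)\le\frac{2L}{(t+1)^2}\big(\|x_0-x^*\|+\frac2L\sum_{j=1}^tj\|e_j\|\big)^2$ for $t\ge1$.
\end{proposition}

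Set $J=\lceil6\sqrt\kappa\,\rceil$ and $Q=27\sqrt{\kappa d}\,J(J+1)+2$.

\begin{definition}[Summation]
In a summation, each legitimate agent contributes a vector in $\mathbb Z^d$ with entries at most $Q$ in absolute value, and all legitimate agents learn the exact sum.
\end{definition}
A contribution occupies $w=O(d\log(2d\kappa))$ bits, and a partial sum occupies $O(d\log(2nd\kappa))$ bits.

\begin{lemma}\label{lem:sum}
Let Assumption~\ref{as:cost} hold, and let the legitimate agents know $n_\mL$. After $sJ$ summations they can all compute the same point $\hat x_s\in\mX$, with $\|\hat x_s-x^*\|\le2^{-s}R$.
\end{lemma}
\begin{proof}
Put $\hat x_0=0$, $R_s=2^{-s}R$ and $\lambda_s=LR_s/(\sqrt d\,J(J+1))$. Stage $s$ runs $J$ iterations of \eqref{eq:agd} from $\hat x_s$ and returns $\hat x_{s+1}=x_J$. In iteration $t$, agent $i$ rounds $\nabla f_i(y_{t-1})$ to a nearest point $q_i$ of $\lambda_s\mathbb Z^d$. It contributes $(q_i-q_i')/\lambda_s$, where $q_i'$ is its previous rounded gradient, initially zero. This is an integer vector because the lattices are nested. From the sums, all agents recover the average of the $q_i$ and use it as the gradient.

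Suppose $\|\hat x_s-x^*\|\le R_s$. Since $\|e_t\|\le\sqrt d\,\lambda_s/2$, the error sum in Proposition~\ref{prop:slb} is at most $R_s/2$. Strong convexity then gives $\|x_t-x^*\|\le3\sqrt\kappa R_s/(t+1)$ for $0\le t\le J$. In particular, $\|\hat x_{s+1}-x^*\|\le R_s/2$.

It also follows that $\|y_t-x^*\|\le9\sqrt\kappa R_s$. Consecutive query points are therefore within $27\sqrt\kappa R_s$ of each other, including across the start of stage $s$. The entries of a contribution are thus at most $27\sqrt\kappa LR_s/\lambda_s+2=Q$. The first contribution obeys the same bound because $\|\nabla f_i(0)\|\le LR$.
\end{proof}

\subsection{Algorithm}
TTS is designed for a fixed graph. A \emph{record} consists of at most three numbers in $\{0,\dots,n\}$. We take $B\ge Cd\log(2nd\kappa)$, with $C$ large enough that a message holds either a partial sum or
\[
\nu=\big\lfloor B/(3\lceil\log_2(n+1)\rceil)\big\rfloor\ge1
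\]
records. To \emph{spread} records, each agent broadcasts in every round as many as possible, up to $\nu$, of the records that it knows and has not yet sent.

For $\mathsf T=4,8,16,\dots$, an epoch occupies rounds $\mathsf T+1,\dots,2\mathsf T$. Throughout the epoch, agent $i$ listens only to the in-neighbors $j$ with $\beta_{ij}[\mathsf T]\ge0$. The computation starts afresh and uses four slots of $\mathsf T/4$ rounds each.
\begin{enumerate}
\item \emph{Membership.} The agents spread their identifiers. The smallest becomes the root. The sorted list is split as evenly as possible into $\nu$ groups.
\item \emph{Shortest paths.} For each origin $j$, an agent stores the length and first hop of the shortest path from $j$ to itself that it has heard of. It starts with its own path of length zero, and extends each received path by one link. In each round and for each group, it broadcasts the unsent stored record with the lexicographically smallest pair (length, origin). A record is replaced only by a strictly shorter one, which then counts as unsent.
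\item \emph{Tree.} The root declares the parent of $j$ to be the first hop of its stored path from $j$. These parent records are spread, together with each agent's distance from the root.
\item \emph{Optimization.} The agents run the method of Lemma~\ref{lem:sum}. In a summation, subtree sums move to the root one level per round, and the total is then flooded. The records from slot 3 tell everyone how long each part takes.
\end{enumerate}
Estimates start at $0$. At the end of an epoch, each agent replaces its estimate by the last point $\hat x_s$ that it computed. An agent that cannot carry out a step uses $0$ instead. Hence estimates always lie in $\mX$.

\section{Analysis}
This section addresses Problem~\ref{p1}. We bound the running time of TTS and then show that its setup delay cannot be avoided.

\subsection{Preliminary Results: Building the Tree}
The next lemma adapts two pipelining arguments, due to Topkis \cite{topkis} and to Lenzen and Peleg \cite{lp}. We include proofs to confirm that they need no reverse links.

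\begin{lemma}\label{lem:pipe}
Let the graph be fixed and satisfy Assumption~\ref{as:conn}. Suppose each legitimate agent listens exactly to its legitimate in-neighbors.
\begin{enumerate}
\item[(i)] Spreading $N$ distinct records takes at most $D+\lceil N/\nu\rceil$ rounds.
\item[(ii)] If all legitimate agents know $\mL$, slot 2 finds all distances within $D+\lceil n_\mL/\nu\rceil$ rounds.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Fix a record and a legitimate path $i_0,i_1,\dots$ from an agent that holds it. We claim that by round $t$, agent $i_j$ has sent this record or at least $\nu(t-j)$ records. The claim is trivial for $t=0$. Suppose $i_j$ has not sent the record by round $t$. If it sends $\nu$ records in round $t$, the claim follows by induction. Otherwise it has sent everything it knew. Then $j\ge1$, and it has sent all that $i_{j-1}$ sent by round $t-1$. Those records do not include the fixed one, so there are at least $\nu(t-j)$ of them. This proves the claim. Now take $t=j+\lceil N/\nu\rceil$.

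(ii) Fix a group. At agent $i$, sort the pairs $(\mathrm{dist}(j,i),j)$ over its members $j$, with distances measured in the legitimate subgraph. We show by induction on $l+p$ that a pair $(l,j)$ of rank $p$ is sent by round $l+p$. This is clear for $l=0$.

For $l\ge1$, let $i'$ precede $i$ on a shortest path from $j$. The pair $(l-1,j)$ has rank at most $p$ at $i'$, since any origin ranked before $j$ there is also ranked before $j$ at $i$. So $i$ holds $(l,j)$ by round $l+p-1$. By then it has also sent all pairs of smaller rank. Any stored pair smaller than $(l,j)$ belongs to an origin of smaller rank, and has therefore been sent. Thus $(l,j)$ is sent by round $l+p$.
\end{proof}

\subsection{Convergence Results}
\begin{theorem}[Fixed Graphs]\label{thm:fixed}
Let the graph be fixed, let Assumptions~\ref{as:cost}--\ref{as:trust} hold, and let $B\ge Cd\log(2nd\kappa)$. For every $k\ge16(D+2\lceil n_\mL/\nu\rceil)$, TTS satisfies
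\begin{equation}\label{eq:fixed}
\Pr\Big(\max_{i\in\mL}\|x_i[k]-x^*\|>2R\cdot2^{-k/(224D\sqrt\kappa)}\Big)\le n^2e^{-\gamma^2k/2}.
\end{equation}
If the agents know the graph and $|\mM|\le F$, a variant satisfies \eqref{eq:fixed} for every $k\ge16(D+\lceil F/\nu\rceil)$. Neither version needs to know $D$, $\gamma$, $n_\mL$ or $F$.
\end{theorem}
\begin{proof}
The last epoch completed by round $k$ has $\mathsf T>k/4$. By Hoeffding's inequality, the probability that some legitimate agent misclassifies an in-neighbor in this epoch is at most $n^2e^{-2\gamma^2\mathsf T}$. Suppose none does.

By Lemma~\ref{lem:pipe}, the first three slots finish their tasks; the third spreads at most $2n_\mL$ records. Each parent is one link closer to the root than its child. So the tree has depth at most $D$, and a summation takes at most $2D$ rounds. The last slot completes at least
\[
\lfloor\mathsf T/(8DJ)\rfloor\ge k/(224D\sqrt\kappa)-1
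\]
stages, where we used $J\le7\sqrt\kappa$. Lemma~\ref{lem:sum} gives \eqref{eq:fixed}.

In the variant, slot 1 spreads the identifiers of distrusted in-neighbors, of which there are at most $F$. Every path from $\mM$ into $\mL$ contains one of these agents. After they are deleted, the agents that can reach a given legitimate agent are exactly the members of $\mL$. Everyone can then compute the same shortest-path tree locally, and the rest is unchanged.
\end{proof}

The bound \eqref{eq:three} follows for $\epsilon\le R$. Since errors never exceed $2R$, the theorem also gives geometric convergence of every moment. The Borel--Cantelli lemma gives almost sure geometric convergence. The last term of \eqref{eq:three} matches the attack-free lower bound for span-based first-order methods in high dimension \cite{scaman}.

\begin{remark}[Unbounded $\mX$]
The growing sets of \cite{rp3} remove the need for a known radius. In the epoch of length $\mathsf T$, use $R=\mathsf T$ and the set $\mX\cap\{x:\|x\|\le\mathsf T\}$. The same proof gives \eqref{eq:fixed} with $R$ replaced by $k$, once also $k\ge4\max\{\|x^*\|,\max_i\|\nabla f_i(0)\|/L\}$.
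\end{remark}

\subsection{Sums with Unknown Duplicates}\label{sec:dup}
Both lower bounds rest on the following two-party problem. Let $Y_1,\dots,Y_m$ be independent finite random variables. Let $\xi_v\in\{0,\dots,K-1\}$ be a function of $Y_v$, and put $S=\sum_v\xi_v$. A \emph{pattern} $\sigma=(\sigma_1,\dots,\sigma_m)$ is drawn independently of the $Y_v$. Its entries are independent and uniform over the three nonempty subsets of $\{\sa,\sbb\}$.

Alice receives $U_v=Y_v$ if $\sa\in\sigma_v$, and $U_v=\bot$ otherwise. Bob receives $U'_v$, defined in the same way with $\sbb$. Together they hold every summand, but neither knows which summands they share.

\begin{lemma}\label{lem:guess}
Suppose $\Delta(\xi_v)\le1/8$ for at least $m'\ge1$ indices. Let $\Gamma$ be the transcript of a deterministic $t$-bit protocol between Alice and Bob. Fix an index $v$, and let $g(s)\ge0$, $s\in\mathbb Z$, be functions of $(\Gamma,Y_v)$ with $\sum_sg(s)\le1$. Then
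\[
\E\,g(S)\le\frac1K+2^t\Big(\frac{33}{34}\Big)^{m'-1}.
\]
\end{lemma}
\begin{proof}
Let $\omega\ne1$ be a $K$-th root of unity. We first consider one coordinate with $\Delta(\xi)\le1/8$, dropping its index. Put $\chi=\omega^\xi$. Pinsker's inequality gives $|\E\chi|\le1/2$. We claim that
\begin{equation}\label{eq:one}
\big|\E[\varphi(U)\chi\overline{\psi(U')}]\big|\le\frac{33}{34}\qquad\text{whenever}\quad\E|\varphi(U)|^2=\E|\psi(U')|^2=1.
\end{equation}
After multiplying $\varphi$ by a phase, we may assume that the expectation is a real number $\Lambda\ge0$. With norms in $L^2(Y)$, set
\[
e_1=\|\varphi(Y)\chi-\psi(\bot)\|,\quad e_2=\|\varphi(\bot)\chi-\psi(Y)\|,\quad e_3=\|\varphi(Y)\chi-\psi(Y)\|.
\]
Let $E=e_1^2+e_2^2+e_3^2$ and $A=|\varphi(\bot)|^2+|\psi(\bot)|^2$. Then $2-2\Lambda=\E|\varphi(U)\chi-\psi(U')|^2=E/3$. The bound on $|\E\chi|$ and the triangle inequality give
\[
A/2\le\|\varphi(\bot)\chi-\psi(\bot)\|^2\le(e_1+e_2+e_3)^2\le3E.
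\]
We also have $\|\varphi(Y)\|\le|\psi(\bot)|+e_1$ and $\|\psi(Y)\|\le|\varphi(\bot)|+e_2$. Therefore
\[
2=\tfrac13A+\tfrac23\big(\|\varphi(Y)\|^2+\|\psi(Y)\|^2\big)\le\tfrac53A+\tfrac43E\le\tfrac{34}3E.
\]
So $2-2\Lambda\ge1/17$, which proves \eqref{eq:one}. For any other coordinate, the same form has norm at most $1$ by the Cauchy--Schwarz inequality.

Now condition on $(Y_v,\sigma_v)$. The remaining coordinates are independent, so their joint form is a tensor product, and its norm is at most $(33/34)^{m'-1}$. For each transcript $\Gamma_0$, the indicator of $\{\Gamma=\Gamma_0\}$ is a $\{0,1\}$-valued function of Alice's input times one of Bob's. Hence
\[
\big|\E[\mathbf 1_{\{\Gamma=\Gamma_0\}}\omega^S]\big|\le(33/34)^{m'-1}.
\]
Fourier inversion modulo $K$ gives, for every integer $s$,
\[
\Pr(\Gamma=\Gamma_0,\ S=s)\le\Pr(\Gamma=\Gamma_0)/K+(33/34)^{m'-1}.
\]
Multiply by $g(s)$, sum over $s$ and the at most $2^t$ transcripts, and remove the conditioning.
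\end{proof}

\subsection{The Delay Is Necessary}
\begin{theorem}\label{thm:fixedlower}
Let $F$ be sufficiently large and $n\ge F$. There is a fixed directed graph on $n$ agents, known to all, with the following property. For every algorithm and every $k\le F/(400B)$, there is an instance with at most $F$ malicious agents on which
\[
\Pr\Big(\max_{i\in\mL}|x_i[k]-x^*|\ge\frac1{40n}\Big)\ge0.9.
\]
The instance has $d=\mu=L=R=1$, $D=5$ and perfect trust. Every malicious agent is observed by a legitimate one.
\end{theorem}
\begin{proof}
Let $m=\min\{F,\lfloor(n-3)/3\rfloor\}\ge F/4$. Take sources $v=1,\dots,m$, relays $\sa_v,\sbb_v$, and agents $\sa,\sbb,\sh$. The links are
\[
v\to\sa_v\to\sa,\qquad v\to\sbb_v\to\sbb,\qquad\sbb\to\sa\to\sh,
\]
together with a link from $\sh$ to every agent. Any remaining agents have a link to $\sa$.

Draw a pattern $\sigma$. Relay $\sa_v$ is malicious if $\sa\notin\sigma_v$, and $\sbb_v$ is malicious if $\sbb\notin\sigma_v$. Malicious agents send zeros. Let $K=20$, and let the $Y_v=\xi_v$ be independent and uniform. Source $v$ has cost $(x-\xi_v/20)^2/2$, and the other legitimate agents have cost $x^2/2$. With $\mX=[-1,1]$, we get $x^*=S/(20n_\mL)$.

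Alice simulates $\sa$, the relays $\sa_v$, the remaining agents, and the sources with $\sa\in\sigma_v$. Bob simulates $\sbb$, the relays $\sbb_v$, and the sources with $\sbb\in\sigma_v$. Both simulate $\sh$. Each party's input determines the trust observations that it needs. They exchange only the messages on $\sbb\to\sa$ and $\sa\to\sh$. At the end, each announces its number of $\bot$ entries, which determines $n_\mL$.

The transcript has $t\le m/50+2\lceil\log_2(m+1)\rceil$ bits. If $|x_\sh[k]-x^*|<1/(40n)$, then rounding $20n_\mL x_\sh[k]$ gives $S$. By Lemma~\ref{lem:guess}, this has probability at most $1/20+2^t(33/34)^{m-1}$, which is below $0.1$ for large $m$. The bound holds for every value of the algorithm's randomness. By averaging, it holds for some fixed instance.
\end{proof}

Both ingredients are needed for this delay. If no agent is malicious, a tree in the known graph is available at once. If links are bidirectional, agents observe their own out-neighbors and can build a breadth-first tree in $O(D)$ rounds.

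\section{Optimization over Time-Varying Graphs}
We now turn to Problem~\ref{p2}. We show that when the graph changes, the delay of Theorem~\ref{thm:fixedlower} recurs after every $O(\log n)$ bits of accuracy.

\subsection{Networks with One Listener}
\begin{definition}[Listener Networks]
There are $m=n-4$ sources and four further agents $\sa,\sbb,\sh,\sz$. The links $\sbb\to\sa$, $\sz\to\sa$ and $\sa\to\sh$ are always present. So are links from $\sh$ to $\sbb$, to $\sz$ and to every source. Each source $v$ has two out-links, whose endpoints depend on the current pattern. The first leads to $\sa$ if $\sa\in\sigma_v$ and to $\sz$ otherwise. The second leads to $\sbb$ if $\sbb\in\sigma_v$ and to $\sz$ otherwise. Sources are not told where their links lead.
\end{definition}
Out-degrees never change, and every graph is strongly connected with or without $\sz$. For any sequence of patterns, Assumption~\ref{as:conn} holds with $D=4$. These networks are fast in the absence of an attack.

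\begin{proposition}\label{prop:control}
Consider a listener network with any sequence of patterns. Let Assumption~\ref{as:cost} hold, let $B\ge Cd\log(2nd\kappa)$, and let $\mM$ be public. Accuracy $\epsilon<R$ is attainable in $4J\lceil\log_2(R/\epsilon)\rceil$ rounds if either (i) $\mM=\emptyset$, or (ii) $\mM=\{\sz\}$ and sources are told where their links lead.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:sum}, it suffices to perform a summation in four rounds. In case (i), each source sends its contribution on both links, and $\sh$ sends its contribution to $\sbb$ and $\sz$. Each of $\sa,\sbb,\sz$ adds twice its own contribution to what it received. In the second round, $\sa$ collects these totals and obtains twice the desired sum. Two more rounds distribute the result through $\sh$.

In case (ii), each source uses exactly one link that avoids $\sz$, and $\sh$ uses its link to $\sbb$. The rest is the same, without doubling and without $\sz$.
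\end{proof}

\begin{theorem}[One Listener Degrades the Rate]\label{thm:main}
Let $n$ be sufficiently large, $1\le B\le n/400$ and $D\ge4$. Suppose agents know their out-degrees but are not told where their out-links lead. For every algorithm and every $k\ge1$, there is an instance satisfying Assumptions~\ref{as:cost}--\ref{as:trust} on which
\[
\Pr\Big(\max_{i\in\mL}|x_i[k]-x^*|\ge n^{-C(1+kB/(nD))}\Big)\ge0.9.
\]
The instance has $d=R=1$, $\mu=1/2$, $L=3/2$ and perfect trust. It has one malicious agent, whose identity is public and who sends only zeros. For $D=4$, the network is a listener network.
\end{theorem}

We prove the case $D=4$ first. Let $\mM=\{\sz\}$ and set
\[
\tau=\Big\lfloor\frac m{200B}\Big\rfloor\ge1,\qquad P=\lceil k/\tau\rceil,\qquad H=2P,\qquad K=m^4.
\]
Divide time into \emph{phases} of $\tau$ rounds, and draw an independent pattern for each phase. The cost functions will also be random. As in Theorem~\ref{thm:fixedlower}, it is enough to treat deterministic algorithms.

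\subsection{Constructing the Cost Functions}
We encode a chain of sums in $x^*$, so that each sum determines which data enter the next one. Consider the tree whose nodes are the sequences $u=(s_0,\dots,s_{\ell-1})$ with $0\le\ell\le H$ and entries in $\{0,\dots,m(K-1)\}$. Write $|u|=\ell$. With $n_\mL=m+3$, define
\[
r_\ell=(8Kn_\mL)^{-\ell},\qquad c_\emptyset=0,\qquad c_{(u,s)}=c_u+2s\,r_{|u|+1},\qquad I_u=(c_u-r_{|u|},\,c_u+r_{|u|}).
\]
The intervals of the children of $u$ are disjoint and lie within $r_{|u|}/2$ of $c_u$.

Source $v$ receives an array $Y_v$ of digits $Y_v(u)\in\{0,\dots,K-1\}$, one for each node with $|u|<H$. All digits are independent and uniform. Let $\vartheta$ equal $1$ on $[-1/2,1/2]$, vanish outside $(-1,1)$, and be linear in between. Define the cost of source $v$ by $f_v(0)=0$ and
\[
f_v'(x)=x-\sum_{|u|<H}\frac{r_{|u|}Y_v(u)}{4K}\,\vartheta\Big(\frac{x-c_u}{r_{|u|}}\Big).
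\]
Agents $\sa,\sbb,\sh$ have cost $x^2/2$, and $\mX=[-1,1]$. The \emph{true path} is given by
\[
u_0=\emptyset,\qquad S_\ell=\sum_{v=1}^mY_v(u_\ell),\qquad u_{\ell+1}=(u_\ell,S_\ell).
\]

\begin{lemma}\label{lem:geom}
These costs satisfy Assumption~\ref{as:cost} with $\mu=1/2$, $L=3/2$ and $R=1$. If $|x-x^*|<r_H/2$, then $x\in I_{u_\ell}$ for every $\ell\le H$.
\end{lemma}
\begin{proof}
Each term in the sum has slope at most $1/2$ in absolute value. The sloped parts of different terms are disjoint, since the descendants of a node lie in its flat part. So $f_v'$ is continuous and piecewise linear with slopes in $[1/2,3/2]$. Also $|f_v'(0)|\le\sum_\ell r_\ell/4\le1/2$.

At $c_{u_H}$, the factor $\vartheta$ equals $1$ for the nodes of the true path and $0$ for all others. Hence
\[
f'(c_{u_H})=c_{u_H}-\sum_{\ell<H}\frac{r_\ell S_\ell}{4Kn_\mL}=c_{u_H}-\sum_{\ell<H}2S_\ell r_{\ell+1}=0.
\]
Thus $x^*=c_{u_H}$. This point is within $r_\ell/2$ of $c_{u_\ell}$ for every $\ell$, which gives the last claim.
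\end{proof}

\subsection{Bounding the Information Sent in Advance}
Lemma~\ref{lem:guess} suggests that each sum $S_\ell$ costs a full phase. The difficulty is that sources may transmit digits before they are needed, and may do so over arbitrarily many phases. We control this with a potential function.

For the analysis, we reveal the instance and the execution in steps $\ell=0,1,\dots$. The history $\mH_\ell$ before step $\ell$ contains the digits $Y_v(u_j)$ for all $v$ and $j<\ell$. It also contains the patterns and all messages of the phases revealed so far, including messages sent to $\sz$. In particular, it determines $u_\ell$. Let $Y_v[u]$ be the restriction of $Y_v$ to the subtree rooted at $u$, and define
\[
\Phi_\ell=\sum_{v=1}^m\Delta\big(Y_v[u_\ell]\mid\mH_\ell\big).
\]
Then $\Phi_0=0$ and $\Phi_\ell\ge0$. Call source $v$ \emph{exposed} if $\Delta(Y_v(u_\ell)\mid\mH_\ell)>1/8$. There are two kinds of step.
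\begin{itemize}
\item If more than $m/2$ sources are exposed, the step is \emph{free}. We reveal the digits $Y_v(u_\ell)$, and no rounds pass.
\item Otherwise the step is \emph{active}. We reveal the pattern and all messages of the next phase, and the digits $Y_v(u_\ell)$.
\end{itemize}

\begin{lemma}\label{lem:product}
Given $\mH_\ell$, the arrays $Y_v$ are independent, and the unrevealed patterns are uniform and independent of them. Each $Y_v$ is uniform on a set $\mathcal A_v$. This set is determined by $u_\ell$, the revealed digits of $v$, and the revealed messages into and out of $v$.
\end{lemma}
\begin{proof}
Let $\mathcal A_v$ consist of the arrays that have the revealed digits and that make $v$ answer the revealed messages from $\sh$ with its revealed messages. Given the patterns, the messages of $\sa,\sbb,\sh$ are determined by earlier messages of the sources. The kind of each step is determined by the preceding history. By induction over steps and rounds, a possible history therefore occurs exactly when the revealed patterns take their listed values and $Y_v\in\mathcal A_v$ for every $v$. This is a product event.
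\end{proof}

Fix a history $\mH_\ell$ at which the step is active. The next phase is then a protocol for the problem of Section~\ref{sec:dup}, with $\xi_v=Y_v(u_\ell)$. Alice simulates $\sa$ and the sources with $\sa\in\sigma_v$, and Bob simulates $\sbb$ and the sources with $\sbb\in\sigma_v$. Both simulate $\sh$. The transcript $\Gamma$ consists of the messages on $\sbb\to\sa$ and $\sa\to\sh$, so it has $2\tau B\le m/100$ bits. At least $m/2$ sources are not exposed. Hence, for large $m$ and any weights $g$ as in Lemma~\ref{lem:guess},
\begin{equation}\label{eq:eta}
\E[g(S_\ell)\mid\mH_\ell]\le m^{-4}+2^{m/100}(33/34)^{m/2-1}\le2m^{-4}.
\end{equation}

\begin{lemma}\label{lem:drift}
For large $m$ and $\ell<H$,
\[
\E[\Phi_{\ell+1}\mid\mH_\ell]\le
\begin{cases}\Phi_\ell-m/16&\text{in a free step},\\ \Phi_\ell+1&\text{in an active step}.\end{cases}
\]
\end{lemma}
\begin{proof}
Throughout, we condition on $\mH_\ell$.

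\emph{Free step.} The array $Y_v[u_{\ell+1}]$ is part of the array $Y_v[u_\ell]$ with its root digit removed. By independence, the digits of other sources say nothing about $Y_v$. So \eqref{eq:def} gives
\[
\E\,\Delta(Y_v[u_{\ell+1}]\mid\mH_{\ell+1})\le\Delta(Y_v[u_\ell])-\Delta(Y_v(u_\ell)).
\]
Sum over $v$. The exposed sources contribute a decrease of at least $m/16$.

\emph{Active step.} Write $M=\mH_{\ell+1}$. It is determined by the new pattern, the new messages of the sources, and the new digits. So it takes at most $N=3^m2^{2m\tau B}K^m$ values, and $\ln N\le m^2$ for large $m$. Let $Z=(Y_v[u_\ell])_v$, and let $\Omega$ be the set of all arrays of this shape. Define
\[
W=\Delta(Z\mid M),\qquad\Delta_v(s)=\Delta\big(Y_v[(u_\ell,s)]\mid M\big).
\]
By independence, $\Delta(Z)=\Phi_\ell$. By \eqref{eq:def}, $\sum_{v,s}\Delta_v(s)\le W$. Hence
\[
\Phi_{\ell+1}=\sum_v\Delta_v(S_\ell)=\zeta W
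\]
for a function $\zeta\in[0,1]$ of $M$, which we take to be zero when $W=0$.

We first show that $\zeta$ is small on average. Put $g_v(s)=\Delta_v(s)/\sum_{s'}\Delta_v(s')$, with $0/0=0$. Then $\zeta\le\sum_vg_v(S_\ell)$. The transcript $\Gamma$ determines the messages into $v$, and together with $Y_v$ it determines the messages out of $v$. By Lemma~\ref{lem:product}, the law of $Y_v$ given $M$ is uniform on the arrays in $\mathcal A_v$ that agree with these messages and with the digit $Y_v(u_\ell)$. So $g_v$ is a function of $(\Gamma,Y_v)$, and \eqref{eq:eta} gives $\E\zeta\le2m^{-3}$.

It remains to control the correlation between $\zeta$ and $W$. Let $p$ denote probability mass functions. Since $p(Z\mid M)\le p(Z)/p(M)$,
\[
W\le\E\big[\ln(|\Omega|p(Z))\mid M\big]+\ln N+\ln\frac1{Np(M)}.
\]
Multiply by $\zeta$ and take expectations. Writing $\ln_+=\max\{\ln,0\}$, we obtain
\[
\E[\zeta W]\le\E\ln_+(|\Omega|p(Z))+m^2\,\E\zeta+\E\ln_+\frac1{Np(M)}.
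\]
The last term is at most $1/e$, because $y\ln(1/y)\le1/e$ and $M$ has at most $N$ values. For the same reason,
\[
\E\ln_+(|\Omega|p(Z))=\Delta(Z)+\E\ln_+\frac1{|\Omega|p(Z)}\le\Phi_\ell+\frac1e.
\]
Therefore $\E\Phi_{\ell+1}\le\Phi_\ell+2/e+2/m\le\Phi_\ell+1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
Stop the revealing process after the $P$-th active step or after $H=2P$ steps, whichever comes first. Let $N_{\rm f}$ be the number of free steps. Summing Lemma~\ref{lem:drift} up to this bounded stopping time gives
\[
0\le P-\frac m{16}\,\E N_{\rm f}.
\]
If fewer than $P$ steps are active, then $N_{\rm f}>P$. By Markov's inequality, this has probability at most $16/m$.

Otherwise, let $\ell<H$ be the index of the $P$-th active step. Whether a step is the $P$-th active one is determined by the history before it. Round $k$ lies in this step's phase, so $x_\sh[k]$ is a function of $\mH_\ell$ and $\Gamma$. Apply \eqref{eq:eta} with $g(s)=\mathbf 1\{x_\sh[k]\in I_{(u_\ell,s)}\}$. By Lemma~\ref{lem:geom}, $|x_\sh[k]-x^*|<r_H/2$ implies $g(S_\ell)=1$. Thus, for large $m$,
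\[
\Pr\big(|x_\sh[k]-x^*|<r_H/2\big)\le\frac{16}m+\frac2{m^4}\le0.1.
\]
Since $8Kn_\mL\le8n^5\le n^6/2$, we have $r_H/2\ge n^{-12P}$. Since $\tau\ge n/(800B)$, we have $P\le1+800kB/n$. Averaging over the algorithm's randomness and then fixing an instance proves the case $D=4$.

For general $D$, let $q=\lfloor D/4\rfloor\ge D/8$. Use the listener network in the rounds divisible by $q$, and no links in the other rounds. Every window of $D$ rounds contains four rounds with links, so Assumption~\ref{as:conn} holds. At most $k/q$ of the first $k$ rounds carry information. The same argument therefore applies with $P=\lceil k/(q\tau)\rceil$. \qed

\subsection{A Nearly Matching Algorithm}
\begin{theorem}\label{thm:tvupper}
Let Assumptions~\ref{as:cost}--\ref{as:trust} hold with $D$ and $\gamma$ known, and let $B\ge1$ and $\delta\in(0,1)$. There is an algorithm with the following guarantee for any number of malicious agents. With probability at least $1-\delta$, for every $\epsilon<R$, all legitimate estimates are within $\epsilon$ of $x^*$ from round
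\[
k_1+JD\Big\lceil\frac{nw}B\Big\rceil\Big\lceil\log_2\frac R\epsilon\Big\rceil
\]
onward. Here $w=O(d\log(2d\kappa))$, and $k_1=O(n^2D\lceil n/B\rceil\gamma^{-2}\log(n/\delta))$ does not depend on $\epsilon$.
\end{theorem}
\begin{proof}
Let $\theta=\ln(2n^2/\delta)/(8\gamma)$. Initially, agent $i$ accepts the $t$-th message from $j$ exactly when $\beta_{ij}[t]\ge\theta$. By Hoeffding's lemma, $\exp(8\gamma\beta_{ij}[t])$ is a supermartingale for $j\in\mM$. Likewise, $\exp(-4\gamma(\beta_{ij}[t]-\gamma t/2))$ is a supermartingale for $j\in\mL$. By Ville's inequality, with probability at least $1-\delta$ none of them ever reaches $e^{8\gamma\theta}$. On this event no malicious message is accepted, and each legitimate link has at most $t_0=\lceil6\theta/\gamma\rceil$ rejected messages.

To \emph{sweep} a table of bits, the agents split it into pieces of $B$ bits. They flood each piece for $D$ rounds, taking the bitwise OR of the accepted messages and their own piece. They first sweep an $n$-bit table $n^2t_0+1$ times, with each agent setting its own bit and no bit ever cleared. Only the bits of legitimate agents are set, and at least one sweep has no rejected legitimate message. So all legitimate agents learn $\mL$ by round $k_1=(n^2t_0+1)D\lceil n/B\rceil$.

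From then on they accept exactly the messages from $\mL$. A summation is one sweep of a fresh $nw$-bit table, in which each agent writes its contribution into its own field. Lemma~\ref{lem:sum} completes the proof.
\end{proof}

\begin{corollary}[Rounds per Bit]\label{cor:rate}
Fix $d$ and $\kappa\ge3$, with $\mu=1/2$, $R=1$ and $\mX$ the unit ball. Let $n$, $B$, $D$ and the knowledge of out-links be as in Theorem~\ref{thm:main}, with $D$ and $\gamma\le1/2$ known. For every $F\ge1$, the class of time-varying instances that satisfy Assumptions~\ref{as:cost}--\ref{as:trust} and $|\mM|\le F$ has
\[
\frac{c\,nD}{B\log n}\le\liminf_{\epsilon\to0}\frac{T(\epsilon)}{\log_2(1/\epsilon)}\le\limsup_{\epsilon\to0}\frac{T(\epsilon)}{\log_2(1/\epsilon)}\le\frac{C_{d,\kappa}\,nD}B.
\]
\end{corollary}
\begin{proof}
The upper bound is Theorem~\ref{thm:tvupper}. For the lower bound, add $x_j^2/2$ to the costs of Theorem~\ref{thm:main} for each further coordinate $x_j$. Success at round $k$ then requires $\epsilon\ge n^{-C(1+kB/(nD))}$. Solve for $k$.
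\end{proof}

In this model, a geometric rate that does not deteriorate with $n$ therefore needs messages of $\Omega(n/\log n)$ bits, even for scalar problems.

\begin{remark}
The legitimate agents see exactly the same executions in two other settings, so the lower bound applies there too. The first is an attack-free time-varying network with unknown out-degrees, as in \cite{pulm}, obtained by deleting $\sz$. The second, for $D=4$, is a fixed and known graph in which every source is linked to both $\sa$ and $\sbb$. There, a jammer erases at most one link of each source without the source noticing.
\end{remark}

\section{Conclusion}
We have measured the joint cost of directed links and malicious agents when messages have bounded size. On fixed graphs it is an additive delay, which we determined up to a logarithmic factor for known graphs. After this delay the accelerated attack-free rate is available. On time-varying graphs with unidentified receivers, a single listener imposes a comparable delay for every $O(\log n)$ bits of accuracy. Better trust observations about senders cannot help, since the bound holds with perfect trust. In the networks used for the bound, identifying the receivers restores the fast rate. The $\log n$ gap in Corollary~\ref{cor:rate} and the optimal dependence on $d$ and $\kappa$ there remain open.

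\end{document}
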